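# Beating 1 − 1/e in Near-Linear Time for Influence Maximization under the Linear Threshold Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Influence maximization asks for $k$ seed nodes with the largest expected spread in a network with $n$ nodes and $m$ edges. Existing near-linear-time algorithms guarantee a ratio of $1-1/e-\varepsilon$, at a cost that grows polynomially in $1/\varepsilon$. The OPIM-C algorithm of Tang, Tang, Xiao, and Yuan takes $O((k\ln n+\ln(1/\delta))(n+m)\varepsilon^{-2})$ expected time, and recent work removes the factor $k$.

This paper shows that under the *linear threshold (LT)* model the error $\varepsilon$ can be removed as well, and the ratio $1-1/e$ can be exceeded. For every directed LT network, with or without cycles, and every $k$, our algorithm returns a $(1-1/e+1/\operatorname{polylog} n)$-approximate solution with probability at least $1-\delta$, in $O(m+n\operatorname{polylog}(n/\delta))$ worst-case time. The result is specific to the LT model. The exponents of the logarithms are large, so the contribution is theoretical.

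**KEYWORDS:** Influence Maximization; Linear Threshold Model; Sampling; Correlated Rounding

## 1 INTRODUCTION

A viral marketing campaign recruits a few users of a social network and relies on them to reach many others. Kempe et al. [9] formulated the choice of these users as *influence maximization*. They gave a $(1-1/e-\varepsilon)$-approximation for the *independent cascade (IC)* and *linear threshold (LT)* models, both of which are triggering models.

Much of the later work keeps this ratio and reduces the running time. Tang et al. [17, Theorem 6.4] prove that OPIM-C attains it under the triggering model in $O((k\ln n+\ln(1/\delta))(n+m)\varepsilon^{-2})$ expected time. Seddighin [15] and Zhang [22] recently removed the dependence on $k$, the latter with the bound $O((n+m)\varepsilon^{-3}\log(n/\delta))$. All these bounds diverge as $\varepsilon\to0$. Even with exact spread values, the classical greedy guarantee exceeds $1-1/e$ by only $\Theta(1/k)$.

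We improve both the ratio and the dependence on $\varepsilon$ for the LT model.

**Main result (Theorem 6.2).** *There is an absolute constant $a_0$ such that, for every LT network with $n\ge3$ nodes, every $1\le k\le n$, and every $\delta\in(0,1/2]$, a $(1-1/e+(\log_2 n)^{-a_0})$-approximate seed set can be found with probability at least $1-\delta$ in $O(m+n\log^{O(1)}(n/\delta))$ worst-case time.*

In particular, one near-linear running time serves for all $\varepsilon\ge0$. We claim nothing for the IC model or for general triggering models. The proof makes three contributions.

1. We construct a consistency test for fractional seed sets. An optimal seed set passes it whenever the usual $1-1/e$ analysis is nearly tight. (Section 4)
2. We show that a fractional seed set that passes the test can be rounded with a ratio above $1-1/e$. (Section 5)
3. We use failed tests as feedback for multiplicative weights, and obtain a good seed set in polylogarithmically many rounds. (Section 6)

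## 2 PRELIMINARIES

### 2.1 Influence Maximization

An LT network is a directed graph $G=(V,E)$ with weights $p(u,v)\ge0$ such that $\sum_u p(u,v)\le1$ for every $v$. Each node draws an independent uniform threshold in $[0,1]$. Starting from a seed set $S$, a node is activated once the total weight from its activated in-neighbors reaches its threshold. Let $\sigma(S)$ be the expected number of activated nodes.

Fix an optimal size-$k$ set $S^o$. Let $\mathrm{OPT}=\sigma(S^o)\ge k$, and let $y$ be the indicator vector of $S^o$. For a vector $z$ and a node set $U$, write $z(U)=\sum_{v\in U}z_v$. For a sequence $U$, write $U_{<v}$ for its part before $v$. Arithmetic and uniform random draws take unit time.

### 2.2 Tools

**Lemma 2.1 (expander decomposition [12], weighted version).** *There is a constant $a_1$ with the following property. Consider an undirected graph with $M\le n^{O(1)}$ edges and weights in $[n^{-O(1)},n^{O(1)}]$, and let $\beta\in(0,1)$. In $M(\beta^{-1}\log n)^{O(1)}$ time and with high probability, one can partition its vertices so that (i) the edges between parts carry at most a $\beta$ fraction of the weight, and (ii) each part is a single vertex or induces a graph of conductance at least $\beta/\log^{a_1}n$.*

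Such a graph of conductance $\phi$ has diameter $O(\phi^{-1}\log n)$. By Cheeger's inequality, its lazy random walk mixes to any inverse-polynomial accuracy in $O(\phi^{-2}\log n)$ steps.

**Lemma 2.2 (dependent rounding [16]).** *Given $z\in[0,1]^V$ with $z(V)\le k$, one can draw in $O(n)$ time a set $S$ with $|S|\le k$ such that $\Pr[S\cap U=\emptyset]\le\prod_{v\in U}(1-z_v)$ for every $U$.*

**Lemma 2.3 (multiplicative weights [2]).** *There is an online rule that chooses $x^t\ge0$ with $x^t(V)=k$, in $O(n)$ time per round, with the following guarantee. For any vectors $g^1,\dots,g^T\in[-G,G]^V$, where $g^t$ is revealed after $x^t$ is chosen, $\sum_t\langle g^t,y-x^t\rangle=O(Gk\sqrt{T\log n})$.*

## 3 EXISTING SOLUTIONS REVISITED

### 3.1 Reverse Influence Sampling

The *free walk* moves from a node $v$ to an in-neighbor $u$ with probability $p(u,v)$, and halts with the remaining probability. Under the LT model, the *reverse reachable (RR) set* of a root consists of the nodes that the free walk from that root visits before its first repetition. It is known [5, 9] that
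$$\sigma(S)=\sum_{r\in V}\Pr[\text{the RR set of }r\text{ meets }S].$$
After $O(n+m)$ preprocessing, each step takes $O(1)$ time [21]. The RR set of a uniform root has expected size at most $\mathrm{OPT}$ [17, Lemma 6.3].

Existing algorithms treat the sampled RR sets as an arbitrary maximum coverage instance. We also use the order of the nodes and the Markov property of the walk.

### 3.2 When the Ratio 1 − 1/e Is Tight

Let $x\ge0$ with $x(V)=k$. Drawing $k$ nodes independently from $x/k$ covers a set $R$ with probability at least $1-e^{-x(R)}$. The following inequality describes when this loses a full factor $1-1/e$.

**Lemma 3.1.** *For $z\ge0$ and $i\in\{0,1\}$,*
$$e^{-z}(i-z)+(1-e^{-z})\ge(1-1/e)\,i+\Omega(\min\{1,(z-i)^2\}).$$

*Proof.* After subtracting $(1-1/e)i$, the left side is $1-(1+z)e^{-z}$ for $i=0$ and $1/e-ze^{-z}$ for $i=1$. Each function has a zero of order exactly two at $z=i$, and increases as $z$ moves away from $i$. □

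The difficult case is therefore the one in which $x(R)\approx1$ on the RR sets covered by $S^o$, and $x(R)\approx0$ on the others.

## 4 OUR SOLUTION

### 4.1 Overview

Regard the accumulated $x$-mass of a walk as elapsed time. In the difficult case, the relevant walks last one unit of time and meet $S^o$ once. The future of a free walk does not depend on its past. Hence the current node and the elapsed time nearly determine whether $S^o$ has already been met. This makes $y$ locally the increment of a function on the nodes, which we call a *clock*.

We test whether $x$ also has local clocks at every scale. If not, the test gives a direction that separates $x$ from $y$. If so, the clocks let us replace $x$ by atoms of mass $c=1/\operatorname{polylog}n$ that are evenly spread along the walks. Rounding such atoms gains $\Omega(c)$ over $1-1/e$.

### 4.2 Parameters and Samples

We assume that $n$ exceeds a large constant, since smaller instances can be solved exactly by enumeration. Let $\gamma>0$ be a small absolute constant, fixed in Lemma 5.3. Let $L=\Theta(\log n)$ be a power of two, with a sufficiently large implied constant. For a sufficiently large integer constant $C$, define
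$$\beta_0=L^{-C},\quad \lambda_0,\quad c,\quad \beta,\quad \lambda_1,\quad w,\quad \eta,\quad 1/D,$$
where **each number in the list is the $C$-th power of the preceding one**. For $j\ge1$, put
$$\beta_j=\beta,\qquad \lambda_j=\lambda_1\beta^{j-1},\qquad \ell_j=\beta\lambda_j.$$
Let $J=O(L)$ be the first index with $\ell_J\le n^{-3}$. For $j\ge0$, put $\phi_j=\beta_j/L^{a_1}$ and $s_j=\phi_j/L^2\ge\beta_j^2$.

"With high probability" (w.h.p.) means with failure probability $n^{-C'}$, for a constant $C'$ as large as needed. All quantities below have polynomially bounded second moments. These failures thus change expectations by $o(1)$, and we omit them from the calculations.

The algorithm tries every power of two $\tau\in[k/2,n]$. Until the proof of Theorem 6.2, assume $\tau\le\mathrm{OPT}\le2\tau$. Put
$$\Lambda=kD,\qquad \rho=\Lambda/\tau,\qquad \Lambda^o=\rho\,\mathrm{OPT}\in[\Lambda,2\Lambda],\qquad B=3D/\eta.$$
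A *sample* contains an independent Poisson($\rho$) number of RR sets from each root. For node sets $S,S'$ of size at most $k$, let $X$ count the sampled RR sets that meet $S$ and avoid $S'$. A Chernoff bound and a union bound over the at most $(n+1)^{2k}$ pairs show that, w.h.p., every pair satisfies
$$|X-\mathbb EX|\le\eta(\mathbb EX+\Lambda).\tag{1}$$

**The stop set.** As in Zhang [22], start with a set $Z$ of $\lfloor\eta k\rfloor$ independent uniform nodes. Draw one sample. While some node lies in at least $B/3$ of its RR sets that avoid $Z$, add that node to $Z$.

In every later sample, a walk is *stopped* just before it enters $Z$. Then, while some node lies in more than $B$ unstopped, undiscarded walks, we *discard* all these walks. Walks that are neither stopped nor discarded are *retained*.

**Lemma 4.1.** *W.h.p., $|Z|\le4\eta k$ and each later sample has at most $9\eta\Lambda$ discarded walks. Each sample takes $O(nD/\eta)$ expected time.*

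*Proof.* The first $i\le k$ nodes added to $Z$ cover at least $iD/\eta$ RR sets, and at most $3\Lambda$ by (1). Thus $i\le3\eta k$.

Consider the first $i\le k$ nodes that cause discards in a later sample. In the first sample, they meet at most $iB/3$ RR sets that avoid $Z$. By (1) for both samples, the number of walks they discard is at most $2iB/3+3\eta\Lambda$. It is also at least $iB$. Hence $iB\le9\eta\Lambda$, so $i<k$ and the second bound follows.

Let $i_0=\lfloor\eta k\rfloor$. For an RR set of size $r$, the expected number of nodes before the first random node of $Z$ is
$$\sum_{i=1}^r(1-i/n)^{i_0}\le\frac n{i_0+1}\Big(1-(1-r/n)^{i_0+1}\Big),$$
as in [22, Lemma 4.1]. The bracket is the probability that $i_0+1\le k$ uniform nodes cover the set. The expected total length is therefore at most $n\Lambda^o/(\eta k)$. The expected number of walks is $\rho n\le2Dn$. □

### 4.3 Cores and Position Profiles

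Fix $Z$ and a vector $x$ whose entries are positive multiples of $\ell_J$ with sum $k$. Draw two fresh samples, the *main* one and an *auxiliary* one.

The *mass* of a visit to $v$ is $x_v$. Its *position* $a$ is the mass of the walk up to and including that visit. The state $(v,a)$ is *live* if
$$a\le1+w\quad\text{and}\quad a-x_v<1-w.$$
A walk that ceases to be live never becomes live again. Increasing $a$ can only destroy liveness.

We use the following terms for a sampled walk $R$.

- $R$ is *active* if $x(R)>w$. Its *core* consists of its live visits with position above $w$. Its *ideal core* is defined in the same way for the underlying free walk, continued past repetitions and past $Z$.
- $R$ is *regular* if it is retained and $|x(R)-1|\le w$. Its core then equals its ideal core, and its visits outside the core have total mass at most $3w$.
- $R$ is *deviant* if it is not retained, or if $|x(R)-\min\{1,y(R)\}|>w$.

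Let $A$, $N$, and $b$ be the expected numbers of active, regular, and deviant walks. A nondeviant walk is active exactly when it meets $S^o$, and it is then regular. Hence
$$\Lambda^o-b\le N\le A\le\Lambda^o+b.\tag{2}$$

Let $\pi(v)$ be the expected number of core visits to $v$, over all sampled walks, and let $\nu_v$ be the distribution of their positions. Define $\pi^*(v)$ and $\nu^*_v$ likewise for ideal cores. Every core is a prefix of its ideal core, and the two differ only for deviant walks. Thus $\sum_vx_v(\pi^*(v)-\pi(v))\le2b$.

The *profile* $\hat\nu_v$ is the empirical distribution of the positions of the core visits to $v$ in the auxiliary sample. We use $D$ of them at random if there are more, and leave $\hat\nu_v$ undefined if there are none. For two visits $u,v$ on one walk, at positions $a_u,a_v$, put
$$d(u,v)=\sup_t\big|\hat\nu_u(-\infty,a_u+t]-\hat\nu_v(-\infty,a_v+t]\big|.$$
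Set $d(u,v)=1$ if a profile is undefined. Define $d^*$ in the same way from $\nu^*$.

For the analysis, call $v$ *reliable* if $\pi(v)\ge\lambda_1^{-3}$ and $\pi^*(v)\le(1+\lambda_1/2)\pi(v)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, w.h.p. the distribution functions of $\hat\nu_v$, $\nu_v$, and $\nu_v^*$ are within $\lambda_1$ of each other for every reliable $v$. If $b\le w\Lambda$, then
$$\sum_{v\text{ unreliable}}x_v\pi(v)\le k\lambda_1^{-3}+4b/\lambda_1\le\lambda_1^3\Lambda.\tag{3}$$

The next lemma shows that profiles change rarely along a walk.

**Lemma 4.2.** *Fix $s,\theta\in(0,1)$. W.h.p., every regular core splits into $O(L^2/(s^2\theta))$ runs of consecutive visits with the following property. If $u,v$ are in the same run, and each of $\nu^*_u,\nu^*_v$ gives probability at most $s$ to $[1-w-\theta,\infty)$, then $d^*(u,v)\le4s$.*

*Proof.* Fix a node $v'$. Choose an ideal-core visit to $v'$, with probability proportional to its intensity. Reveal its predecessors one at a time, but not their positions, until the start of the core is reached. The conditional distribution of the position at $v'$ is a martingale of distributions on $n^{O(1)}$ values.

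Suppose that the revealed sequence begins at $u$. By the Markov property, this conditional distribution is $\nu_u^*$, shifted by the mass after $u$ and conditioned on liveness at $v'$.

Record a *move* whenever the distribution is more than $s$ away, in total variation, from its value at the last move or at the start. Between two stopping times, the expected drop in entropy equals the expected Kullback–Leibler divergence. By Pinsker's inequality, the expected number of further moves after any history is $O(L/s^2)$. Applying Markov's inequality $L$ times shows that there are $O(L^2/s^2)$ moves, except with probability $2^{-L}$. The total intensity of ideal-core visits is $n^{O(1)}$, so w.h.p. this bound holds for every visit on every regular core.

Now cut a regular core into $O(1/\theta)$ stretches according to $\lfloor a/\theta\rfloor$. In each stretch, let $v'$ be the last visit, and cut further at the moves. For $u,v$ as in the statement, conditioning on liveness at $v'$ changes each shifted distribution by at most $s$. The two conditioned distributions are within $2s$ of each other. □

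### 4.4 Clocks and the Consistency Test

For each level $j=0,\dots,J-1$, we carry out the following construction on the regular cores of the main sample.

**Windows.** Mark each visit independently with probability $1-e^{-x_v/\lambda_j}$. A *window* consists of a marked visit, its *anchor*, and the following visits up to but excluding the next mark. W.h.p., every run of unmarked visits has mass at most $\lambda_jL$.

A node is *long* if $x_v>\lambda_jL$, and *short* otherwise. Thus all visits to long nodes are anchors, and the short visits of a window have mass at most $2\lambda_jL$. A visit $v$ is *close* if it lies in a window whose anchor $u$ has $d(u,v)\le s_j$.

**Clusters.** Form a bipartite graph on windows and nodes. Each short, close visit $v$ in a window $W$ gives an edge $(W,v)$ of weight $x_v$. Apply Lemma 2.1 with parameter $\beta_j$. The parts are called *clusters*, and the edges inside them *cluster edges*. A node without cluster edges is a cluster by itself.

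**Lemma 4.3.** *Suppose $b\le w\Lambda$. At level $j$, the visits that are not close, together with the short visits that are not cluster edges, have expected mass $O(\beta_j\Lambda)$.*

*Proof.* Edges between clusters have expected mass $O(\beta_j\Lambda)$, so it remains to bound the visits that are not close. Let $\theta=\sqrt{\lambda_0}$ for $j=0$, and $\theta=\sqrt{\lambda_1}$ otherwise. Apply Lemma 4.2 with $s=s_j/8$.

Call a reliable node *late* if $\nu^*_v[1-w-\theta,\infty)>s_j/8$. Then $\nu_v$ gives this interval probability at least $s_j/16$. On any core, the visits with positions in this interval satisfy $\sum\min\{x_v,\lambda_jL\}=O(\theta)$. Therefore
$$\sum_{v\text{ late}}\min\{x_v,\lambda_jL\}\,\pi(v)=O(\theta\Lambda/s_j).$$

A reliable anchor is close. A non-anchor visit can fail to be close in only three ways: it precedes the first mark, its window meets two runs, or it or its anchor is late or unreliable. The expected non-anchor mass of a window anchored at a given visit $u$ is at most $L\min\{x_u,\lambda_jL\}$. By (3), the expected total is
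$$O(L)\cdot\Big(\frac{\lambda_jL^2}{s_j^2\theta}+\frac\theta{s_j}+\lambda_1^3\Big)\Lambda=O(\beta_j\Lambda).\qquad\square$$

**Pieces.** At level 0 we also need to compare visits that are far apart. Define the *age* of a node by
$$\alpha(v)=\int\min\{1,\max\{0,(a-1+3\gamma)/\gamma\}\}\,\hat\nu_v(da).$$
A level-0 cluster with at least one edge is *old* if it contains a node of age above $1/200$. A node that is short at level 0 is *weak* if none, or fewer than half, of its visits on regular cores are level-0 cluster edges. A node is *lone* if it is long at level 0, weak, or in an old cluster.

Along each regular core, scan the level-1 anchors of age at most $1/100$. The first one opens a *piece*. A later one opens a new piece if its distance $d$ from the anchor that opened the current piece exceeds $1/8$. The first piece is extended back to the start of the core, so the pieces partition the core into intervals. If no anchor is scanned, the core is one piece.

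**Lemma 4.4.** *Suppose $b\le w\Lambda$. In expectation, the visits to weak nodes have mass $O(\beta_0\Lambda)$, the visits to old clusters have mass $O(\gamma\Lambda)$, and $O(\lambda_1^2\Lambda)$ regular cores have more than $L^3$ pieces.*

*Proof.* The first bound follows from Lemma 4.3.

If $v$ is close to its anchor $u$ at level $j$, then
$$|\alpha(u)-\alpha(v)|\le s_j+\lambda_jL/\gamma\le2s_j.\tag{4}$$
A level-0 cluster has diameter $O(L/\phi_0)$, so its ages differ by $O(1/L)$. All nodes of an old cluster thus have age at least $1/250$. For the reliable ones, $\nu_v[1-3\gamma,\infty)\ge1/300$. On each core, the short visits at such positions have mass $O(\gamma)$. Together with (3), this gives the second bound.

By (3), the expected number of cores with an unreliable level-1 anchor is at most $\lambda_1^2\Lambda$. For the other cores, apply Lemma 4.2 with $s=1/50$ and $\theta=\gamma$. Scanned anchors in the same run are within $4/50+2\lambda_1<1/8$ of each other. Each of the $O(L^2/\gamma)$ runs therefore opens at most one piece. □

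**Clocks.** Let $z\in\mathbb R^V$. Label a cluster edge with $z(W_{<v})$ when it is traversed from $W$ to $v$, and with the negative of this value in the other direction. Let $T_j^z(p)$ be minus the expected sum of the labels along a lazy random walk of $t_j=O(L/\phi_j^2)$ steps that starts at the vertex $p$ and uses the edges of its cluster. Set $T_j^z=0$ on clusters without edges.

The map $z\mapsto T_j^z$ is linear. Let $\deg$ denote weighted degree inside the clusters. Since $\deg$ is stationary, any edge labels satisfy
$$\sum_p\deg(p)\,|T_j(p)|\le t_j\sum_{(W,v)}x_v\,|\mathrm{label}(W,v)|.\tag{5}$$
If the labels are the increments of a bounded function, then by mixing $T_j$ equals that function, up to a constant on each cluster and an inverse-polynomial error as small as we wish.

**The test.** We arrange visits into *groups*.

- At a level $j\ge1$, a group consists of the cluster edges of one window.
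- At level 0, a group consists of the visits in one piece to the non-lone nodes of one cluster, restricted to visits that are close at level 1.

By (4), the level-1 anchor of every visit in a level-0 group is scanned. Hence any two visits in such a group have $d(u,v)\le1/4+2s_1$.

The *residual* $\mathrm{res}^z_j$ of a grouped visit $v$ on a walk $R$ is $T_j^z(v)-z(R_{<v})$, minus the $x$-weighted mean of this quantity over its group. Define
$$\Gamma(z)=\sum_{j=0}^{J-1}\frac1{\lambda_j}\sum_{\text{grouped visits }v}x_v\,|\mathrm{res}^z_j(v)|.$$
The windows, clusters, and weights do not depend on $z$, so $\Gamma$ is a seminorm.

**Lemma 4.5.** *W.h.p., $\Gamma(\mathbf 1_{\{v\}})\le B/\lambda_1$ for every node $v$. In time $L^{O(1)}$ times the size of the samples plus $n$, one can compute a vector $\zeta$ with $\langle\zeta,x\rangle=\Gamma(x)$ and $|\langle\zeta,z\rangle|\le\Gamma(z)$ for all $z$.*

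*Proof.* The node $v$ lies on at most $B$ regular walks. For $z=\mathbf 1_{\{v\}}$, the right side of (5) is thus $O(t_j\lambda_jLB)$. The grouped visits to any node have mass at most twice its degree. The term $z(R_{<\cdot})$ is nonconstant on groups of total mass $O(\lambda_jLB)$ for $j\ge1$, and $O(B)$ for $j=0$. Summing over the levels gives $B\beta^{-O(1)}\le B/\lambda_1$.

We have $\Gamma(z)=\|Mz\|_1$, where $M$ is a composition of prefix sums, $L^{O(1)}$ sparse matrix products, and group averages. Take $\zeta=M^\top\operatorname{sign}(Mx)$, computed by applying the transposes of these operations in reverse order. □

### 4.5 Sets That Are Met Once Pass the Test

Fix a node set $O$, independent of the two samples, with indicator $y'$. Put
$$\Delta=b+\mathbb E\sum_{R\text{ active}}\big|y'(\text{core of }R)-1\big|.$$
We will show that $\Gamma(y')$ is small when $\Delta$ is small. The objects in this subsection are used only in the analysis.

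A *hit* is a live visit to $O$. Let $h(v,a)$ be the probability that the free walk from the state $(v,a)$ makes a hit, counting the initial state. It is nonincreasing in $a$. Along a free walk, put
$$M_t=h(v_t,a_t)+\#\{\text{hits before time }t\},$$
with $h=0$ after the walk halts.

Let $U$ be a sequence of consecutive visits that starts at $u$. For a hypothetical initial position $a$, let $\xi(U,a)=\min\{1,\max_t|M_t-M_0|\}$, computed along $U$. Define
$$\xi(U)=\int\xi(U,a)\,\hat\nu_u(da),\qquad f(v)=\int h(v,a)\,\hat\nu_v(da),$$
with value 0 when the profile is undefined. For $v\in U$ with $y'(U_{<v})\le1$, we claim that
$$|f(u)-f(v)-y'(U_{<v})|\le2d(u,v)+2\xi(U).\tag{6}$$
To see this, average the change of $M$ between $u$ and $v$ over $a\sim\hat\nu_u$. The average has absolute value at most $2\xi(U)$. Since $h(v,\cdot)$ is monotone with values in $[0,1]$, replacing the shifted $\hat\nu_u$ by $\hat\nu_v$ costs at most $d(u,v)$. Finally, a visit to $O$ before $v$ fails to be a hit only for values of $a$ that are not live at $v$. These have probability at most $d(u,v)$, because $\hat\nu_v$ is supported on live positions.

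**Lemma 4.6.** *For any $\lambda>0$, form windows on the regular cores with marking probabilities $1-e^{-x_v/\lambda}$. Then $\mathbb E\sum_W\xi(W)^2=O(\Delta)$.*

*Proof.* We only increase the sum by allowing anchors on all cores, and by extending each window along the free walk up to its next mark. Given an anchor $u$, this continuation is independent of the past and of the auxiliary sample. The marking probability does not depend on the position. Moreover, $\hat\nu_u$ has mean $\nu_u$ when it is defined. By Jensen's inequality, it suffices to bound $\mathbb E\sum_W\xi(W,a_W)^2$, where $a_W$ is the actual position of the anchor.

Charge 1 to the last window of each core that differs from its ideal core. Also charge 1 to each window with at least two hits in the core. These charges total $O(\Delta)$. Cut the walk into *stages* at its hits. Each remaining window meets at most two stages, and these stages begin inside the core.

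In the first stage, $M$ is a martingale that ends at 1 if there is a hit and at 0 otherwise. Its total variance is at most the probability of no hit.

Next consider the stage after a hit at time $t$, and let $q$ be the conditional probability of another hit. The first increment of $M$ is $h(v_{t+1},a_{t+1})$, whose second moment is at most $q$. For the rest of the stage, $M$ is a martingale with total variance at most $q$.

By Doob's $L^2$ inequality and the orthogonality of martingale increments, the squared oscillations of $M$ over the windows of a stage have expected sum at most a constant times these bounds. The first stages contribute $O(\Delta)$. The later stages contribute a constant times the expected number of core hits that are followed by another hit. This is also $O(\Delta)$, since the last hit of a core is followed by another only if the walk is deviant. □

The bound does not depend on $\lambda$. This allows us to test at arbitrarily fine scales.

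**Lemma 4.7.** $\mathbb E\,\Gamma(y')\le(\Delta+1)/\lambda_1$.

*Proof.* Fix a level $j$ and drop the index. Call a window *bad* if $\xi(W)>s$ or $y'(W)\ge2$. By Lemma 4.6,
$$\mathbb E\sum_{W\text{ bad}}(1+y'(W))=O(\Delta/s^2).\tag{7}$$
Give each window the $f$-value of its anchor. By (6), $f\bmod1$ changes by at most $4s$ across each edge of a window that is not bad.

Consider a cluster in which the edges of bad windows have total weight $e$. Any vertex set with volume above $2e/\phi$ and at most half the total grows by a factor $1+\phi/2$ when we add its neighbors along the other edges. Hence any two sets of volume above $2e/\phi$ are joined by $O(L/\phi)$ such edges. Along this path, $f\bmod1$ changes by $O(sL/\phi)\le0.01$.

Divide the circle $\mathbb R/\mathbb Z$ into 100 equal arcs. The arcs whose preimages have volume above $2e/\phi$ are within $0.01$ of each other. Thus there is a number $f_0$ such that $f-f_0$ is within $0.03$ of an integer, outside a set of *exceptional* vertices of volume at most $200e/\phi$. On this cluster, let $H$ be the integer nearest to $f-f_0$.

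If $W$ is not bad and neither $W$ nor $v$ is exceptional, the integer $H(W)-H(v)-y'(W_{<v})$ has absolute value below 1, so it is zero. On every other cluster edge, its absolute value is at most $2+y'(W)$. By (7), the labels of $y'$ differ from the increments of $-H$ by an expected weighted total of $O(\lambda L\Delta/(s^2\phi))$. By (5), for suitable constants on the clusters,
$$\mathbb E\sum_p\deg(p)\,\big|T^{y'}(p)+H(p)-\mathrm{const}\big|\le\lambda\beta^{-O(1)}(\Delta+1).\tag{8}$$
For $j\ge1$, these two bounds show that the level contributes at most $\beta^{-O(1)}(\Delta+1)$ to $\mathbb E\,\Gamma(y')$.

For $j=0$, grouped nodes are not weak, so (8) again lets us replace $T^{y'}$ by $-H$. It remains to compare $\kappa(v)=H(v)+y'(R_{<v})$ within a group.

Let $U_u$ be the part of the core from the visit $u$ onward. With $\lambda=1$, the sequence $U_u$ is a window with probability $\Omega(x_u)$. So Lemma 4.6 gives $\mathbb E\sum_ux_u\,\xi(U_u)^2=O(\Delta)$.

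Suppose that $u$ precedes $v$ in a group, neither is exceptional, $\xi(U_u)\le0.1$, and the core has at most one hit. Then (6) gives
$$|\kappa(u)-\kappa(v)|\le2(1/4+2s_1)+0.2+0.06<1,$$
so $\kappa(u)=\kappa(v)$. In all cases, the difference is at most 2 plus the number of hits in the core.

The weighted deviation of $\kappa$ from its mean in a group $g$ is at most $\sum_{u,v\in g}x_ux_v|\kappa(u)-\kappa(v)|/x(g)$. Charge each nonzero term to an exceptional visit, to a visit with $\xi(U_u)>0.1$, or to a core with at least two hits. The expected total is at most $\beta^{-O(1)}\Delta$. Dividing by $\lambda_0$ and summing over the $O(L)$ levels proves the lemma. □

## 5 IMPROVED GUARANTEES WITH CORRELATED ROUNDING

Throughout this section, assume that
$$b\le w\Lambda\qquad\text{and}\qquad\mathbb E\,\Gamma(x)\le\lambda_1^3\Lambda.\tag{9}$$
Represent a node $v$ by the points $(v,t)$ with $0\le t<x_v$. The level-$j$ clock of such a point is $T_j^x(v)+t$. On a regular walk $R$, give the point the *coordinate* $x(R_{<v})+t$. The core of $R$ then becomes an interval $I_R$. Within a group, the clock equals the coordinate plus a common offset, up to the residual.

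We thin the points in three steps.

1. Draw one uniform shift in $[0,\ell_J)$. Let $\mu_J$ have an atom of mass $\ell_J$ at each point whose $t$ equals this shift modulo $\ell_J$.
2. For $j=J-1,\dots,1$, draw an independent uniform shift in $[0,\ell_j)$ for each level-$j$ cluster. Keep the atoms of $\mu_{j+1}$ whose shifted level-$j$ clock lies in $[0,\ell_{j+1})$ modulo $\ell_j$. Give each of them mass $\ell_j$, and call the result $\mu_j$.
3. Make each lone node a level-0 cluster by itself, with $T_0^x=0$. For each level-0 cluster, cut the clock axis into *blocks* of length $c$, with a uniform shift. Cut each block into *cells* of length $\ell_1$. Choose one uniform cell in each block, independently. Keep the atoms of $\mu_1$ in the chosen cells, and give each of them mass $c$.

Let $x'_v$ be the final mass on $v$. Given the samples and the clusters, each $\mu_j$ has Lebesgue measure as its mean. Hence $\mathbb Ex'=x$, and every entry of $x'$ is a multiple of $c$.

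On a single node, the atoms of $\mu_j$ form a progression with step $\ell_j$, so only its offset needs to be stored. Thus $x'$ can be drawn in $O(nJ+k/c)$ time.

For a regular walk, put $\psi_j(t)=\mu_j(I_R\cap[t,t+\ell_j))/\ell_j$, and let
$$e_j=\mathbb E\sum_{R\text{ regular}}\int|\psi_j(t)-\mathbf 1_{I_R}(t)|\,dt.$$

**Lemma 5.1.** $e_1=O(L\beta\Lambda)$.

*Proof.* All entries of $x$ are multiples of $\ell_J$, so $e_J=O(\ell_J\Lambda)$. We show that $e_j\le e_{j+1}+O(\beta\Lambda)$ for $j\ge1$.

Cut each core into *segments*: the long anchors, the short parts of the windows, and the part before the first mark. Their expected number is $O(\Lambda/\lambda_j)$. The values of $t$ for which $[t,t+\ell_j)$ contains a segment endpoint therefore contribute $O(\beta\Lambda)$.

Call a point *good* if it belongs to a long node, or to a grouped visit with residual at most $\beta\ell_{j+1}$ in absolute value. By Lemma 4.3 and (9), the other points have expected measure $O(\beta\Lambda+\mathbb E\,\Gamma(x)/\beta^3)=O(\beta\Lambda)$.

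Suppose that $[t,t+\ell_j)$ lies inside one segment. Its good points share a cluster and an offset; if there are none, choose these arbitrarily. Let $K'$ be the subset of this interval selected in Step 2. Let $K$ be the subset that would be selected if all its points had that cluster and had clock exactly equal to coordinate plus offset.

A good point lies in $K\triangle K'$ with probability at most $2\beta^2$, and any other point with probability at most $2\beta$. Since $\mu_{j+1}$ is independent of the level-$j$ shifts,
$$\mathbb E\,|\mu_{j+1}(K')-\mu_{j+1}(K)|\le\mathbb E\,|K\triangle K'|.$$
Now $\psi_j(t)=\mu_{j+1}(K')/\ell_{j+1}$. Replacing $K'$ by $K$ therefore costs $O(\beta\Lambda)$ after integrating over $t$ and summing over the walks.

The set $K$ has measure $\ell_{j+1}$. With probability at least $1-\beta$ it is a single interval $[t',t'+\ell_{j+1})$, where $t'$ has density at most $1/\ell_j$ on $[t,t+\ell_j]$. In this case $\mu_{j+1}(K)/\ell_{j+1}=\psi_{j+1}(t')$, which contributes at most $e_{j+1}$ in total. In the other case the expected error is at most 2, which contributes $O(\beta\Lambda)$. □

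Let $\Psi(u)=\min\{u^2,|u|\}$.

**Lemma 5.2.** *We have $\mathbb E\sum_{R\text{ regular}}\Psi(x'(R)-1)=O(\gamma c\Lambda)$, with an implied constant independent of $\gamma$.*

*Proof.* By Lemma 4.4, the walks with more than $L^3$ pieces contribute $O(\lambda_1^2\Lambda)$, and we set them aside. Treat each core visit to a lone node as an additional level-0 group, with residual zero. We make three changes to $x'(R)$.

*First*, remove the points that lie in no group. They are outside the core or are not close at level 1, so their expected mass is $O(\beta\Lambda)$.

*Second*, assign each remaining point to a cell by its coordinate plus the offset of its group, instead of by its clock. By (9), the points with residual above $\beta\ell_1$ in absolute value have expected mass $O(\beta\Lambda)$. Every other point changes cell with probability at most $\beta$.

Let $S_g$ be the set of coordinates of the group $g$, and put $\psi_g(t)=\mu_1(S_g\cap[t,t+\ell_1))/\ell_1$. The group now contributes $c\sum_t\psi_g(t)$, where $t$ runs over the left ends of the chosen cells, expressed as coordinates.

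*Third*, replace $\psi_g$ by $\bar\psi_g=\min\{\psi_g,1\}$. Since $\sum_g(\psi_g-1)^+\le(\psi_1-1)^+$, the expected total change is at most $e_1$.

Let $X_g$ be the resulting contribution of $g$, and let $X_R=\sum_gX_g$. Let $\bar X_R$ be the mean of $X_R$ given everything except the choices of cells. Before the third change, this mean is the $\mu_1$-mass of the grouped points. Also $\big|\mu_1(I_R)-|I_R|\big|\le\int|\psi_1-\mathbf 1_{I_R}|$. Hence
$$\mathbb E\sum_R\big(|x'(R)-X_R|+|\bar X_R-1|\big)=O(L\beta\Lambda).\tag{10}$$

It remains to bound the conditional variance of $X_R$. A block contributes either $0$ or $c$ to $X_g$. For any $i\in\{0,1\}$, its variance is at most $c^2$ times the fraction of its cells on which $\bar\psi_g\ne i$. Let $J_g$ be any finite union of intervals, with $n_g$ endpoints. Averaging over the shift of the blocks gives
$$\mathbb E\operatorname{Var}X_g\le c\,\mathbb E\int|\psi_g-\mathbf 1_{J_g}|+c^2n_g.\tag{11}$$

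For a short lone node, take $J_g=\emptyset$. These groups contribute $O(\gamma c\Lambda)$ by Lemma 4.4.

For a long node, take $J_g=S_g$. For the group of a piece and a cluster that is not old, let $J_g$ be the intersection of the piece with the short parts of the level-0 windows of that cluster. These sets are disjoint and have $O(\Lambda/\lambda_0)$ endpoints in expectation. By Lemmas 4.3 and 4.4, $\mathbb E\sum_g|S_g\triangle J_g|=O(\beta_0\Lambda)$. For these groups, therefore,
$$\mathbb E\sum_g\int|\psi_g-\mathbf 1_{J_g}|\le e_1+O(\beta_0\Lambda+\ell_1\Lambda/\lambda_0)=O(\beta_0\Lambda).$$

Different clusters choose their cells independently. On one walk, a lone node has one group and any other cluster has at most $L^3$ groups. By the Cauchy–Schwarz inequality and (11),
$$\mathbb E\sum_R(X_R-\bar X_R)^2=O(\gamma c\Lambda)+O\big(L^3c\,(\beta_0+c/\lambda_0)\Lambda\big)=O(\gamma c\Lambda).$$
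Since $\Psi(u_1+u_2)=O(u_1^2+|u_2|)$, this and (10) prove the lemma. □

The total mass of $x'$ is random. We restore the budget by setting
$$q=\frac{x(V)+x'(V)}{2k},\qquad z_v=\frac{x_v+x'_v}{2q}.$$
The *correlated candidate* is the set obtained by applying Lemma 2.2 to the values $\min\{1,z_v\}$.

**Lemma 5.3.** *For a sufficiently small constant $\gamma$, the correlated candidate $S$ satisfies $\mathbb E\,\sigma(S)\ge(1-1/e+\Omega(c))\,\mathrm{OPT}$.*

*Proof.* We first show that, for $q\ge1/2$ and $u\ge0$,
$$e^{-u/q}\le(1+q-u)/e+O(\Psi(u-1)).\tag{12}$$
The first two derivatives in $u$ are bounded, so
$$e^{-u/q}\le e^{-1/q}-q^{-1}e^{-1/q}(u-1)+O(\Psi(u-1)).$$
Put $\omega=\min\{1,(q-1)^2\}$. The function $q/e-e^{-1/q}$ is convex for $q\ge1/2$ and has a zero of order exactly two at 1, so it is $\Omega(\omega)$. Also $|q^{-1}e^{-1/q}-1/e|=O(\omega)$. Replacing the coefficient of $u-1$ by $-1/e$ thus costs $O(\omega|u-1|)$. This is absorbed by the $\Omega(\omega)$ term when $|u-1|$ is below a small constant, and is $O(\Psi(u-1))$ otherwise. This proves (12).

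For a regular walk, let $u=(x(R)+x'(R))/2$. We have $(1-z)^+\le e^{-z-z^2/2}$ and $(x_v')^2\ge cx'_v$. The probability that $S$ misses $R$ is therefore at most
$$\exp\Big(-\frac uq-\frac{c\,x'(R)}{8q^2}\Big).$$
This is at most $e^{-u/q}$. It is at most $e^{-u/q}-\Omega(c)$ when $q\le4$ and $|x'(R)-1|\le1/2$.

Given the samples and clusters, $\mathbb Eq=1$ and $\mathbb Eu\ge1-w$. By Markov's inequality and Lemma 5.2, the two conditions hold for at least $N/2$ regular walks in expectation. Applying (12) and Lemma 5.2, the expected number of covered regular walks is at least
$$(1-1/e)N+\Omega(cN)-O(\gamma c\Lambda).$$
Choose $\gamma$ small enough. By (2) and (9), this is at least $(1-1/e+\Omega(c))\Lambda^o$. Finally, (1) holds for all seed sets at once, so the coverage of $S$ exceeds $\rho\,\sigma(S)$ by at most $O(\eta\Lambda)$. □

## 6 THE COMPLETE ALGORITHM

It remains to find a vector $x$ that can be rounded. From the main sample, we compute
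$$g^0_v=\sum_{\text{retained }R\ni v}e^{-x(R)},$$
$$r_v=\min\{8B,\ \#\text{core visits to }v\}+2\cdot\#\{\text{regular walks that visit }v\text{ outside the core}\}.$$
The *feedback vector* is
$$g=g^0+w^3(r-\lambda_1\zeta).$$
By Lemma 4.5, w.h.p. $|g_v|\le2B$. We clip $g$ to this range in all cases.

The *plain candidate* consists of $Z$ and $k-|Z|$ independent draws from $x/k$.

**Lemma 6.1.** *If $\mathbb E\langle g,y-x\rangle\le w^4\Lambda$, then the plain or the correlated candidate has expected spread at least $(1-1/e+w^4/2)\,\mathrm{OPT}$.*

*Proof.* Let $\Lambda_Z$ be the expected number of stopped walks, and put
$$F=\Lambda_Z+\mathbb E\sum_{R\text{ unstopped}}(1-e^{-x(R)}).$$
By concavity, the plain candidate $S$ has $\rho\,\mathbb E\,\sigma(S)\ge(1-4\eta)F$. So we may assume $F<(1-1/e+w^4)\Lambda^o$.

Sum Lemma 3.1 over the unstopped walks, with $z=x(R)$ and $i=\min\{1,y(R)\}$. In expectation, at least $\Lambda^o-\Lambda_Z$ of them meet $S^o$. Each discarded walk costs at most 1. By Lemma 4.1,
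$$\mathbb E\langle g^0,y-x\rangle\ge(1-1/e)\Lambda^o-F+\Lambda_Z/e+\Omega(w^2(b-\Lambda_Z))-O(\eta\Lambda)\ge\Omega(w^2b)-O(w^4\Lambda).\tag{13}$$

Next let $O=\{v\in S^o:\pi(v)\le4B\}$ and $k'=|S^o\setminus O|$. Define $y'$ and $\Delta$ for this set as in Section 4.5. Let $Y$ be the expected number of visits to $S^o$ outside the cores of regular walks.

An active walk whose core misses $O$ is deviant, or is counted by $Y$, or is one of at most $Bk'$ retained walks through $S^o\setminus O$. Since $|i-1|=i-1+2\cdot\mathbf 1[i=0]$ for integers $i\ge0$,
$$\Delta\le\sum_{v\in O}\pi(v)-A+3b+2Y+2Bk'.$$

The number of core visits to $v$ is Poisson with mean $\pi(v)$. After truncation at $8B$, its mean is at least $\pi(v)-1$ for $v\in O$, and at least $3B$ for $v\in S^o\setminus O$. Also $\mathbb E\langle r,x\rangle\le(1+7w)A$. Using (2) and $k\le w\Lambda$, we obtain
$$\mathbb E\langle r,y-x\rangle\ge\Delta+Bk'-O(b+w\Lambda).$$
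By Lemmas 4.5 and 4.7,
$$\lambda_1\mathbb E\langle\zeta,y\rangle\le\lambda_1\mathbb E\,\Gamma(y')+Bk'\le\Delta+1+Bk'.$$
Consequently,
$$\mathbb E\langle r-\lambda_1\zeta,\,y-x\rangle\ge\lambda_1\mathbb E\,\Gamma(x)-O(b+w\Lambda).\tag{14}$$

Add $w^3$ times (14) to (13). The hypothesis gives
$$\Omega(w^2b)+w^3\lambda_1\mathbb E\,\Gamma(x)=O(w^4\Lambda).$$
Thus (9) holds, and Lemma 5.3 completes the proof. □

> **Algorithm 1: one run with guess $\tau$**
>
> 1. Construct the stop set $Z$.
> 2. For $t=1,\dots,T$, where $T=\eta^{-3}$:
>    1. Obtain $x^t$ from multiplicative weights. Round it to a vector $x$ of positive multiples of $\ell_J$ with sum $k$, moving it by at most $1/n$ in $\ell_1$ norm.
>    2. Draw fresh main and auxiliary samples. Construct the clusters and clocks.
>    3. Record the plain and the correlated candidate.
>    4. Pass the feedback vector $g$ to multiplicative weights.
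> 3. Draw $\Theta(n\eta^{-2}\ln(n/\delta)/\tau)$ new, complete RR sets with uniform roots. Let $\hat\sigma(S)$ be $n$ times the fraction covered by $S$. Give each candidate of size at most $k$ the score $(\hat\sigma(S)-\eta\tau)/(1+\eta)$.

The full algorithm performs $\lceil10w^{-4}\ln(2/\delta)\rceil$ independent runs for each guess $\tau$. It aborts any run that exceeds the time limit specified below. It returns the candidate with the highest score, or an arbitrary seed set if no run finishes.

**Time Complexity.** For a correct guess, each sample has expected size $nL^{O(1)}$ by Lemma 4.1. There are $L^{O(1)}$ rounds, each with $O(L)$ levels. Every distance $d(u,v)$ takes $L^{O(1)}$ time. By Lemmas 2.1 and 4.5, each level takes time $L^{O(1)}$ times the sample size plus $n$. The RR sets in Step 3 have expected total size $O(n\eta^{-2}\ln(n/\delta))$.

A run with a correct guess therefore takes at most $nL^{O(1)}\ln(n/\delta)$ expected time. We set the time limit to $10w^{-4}$ times this bound.

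**Theorem 6.2.** *There is an absolute constant $a_0$ such that the following holds under the LT model. For every directed network with $n\ge3$ nodes and $m$ edges, every $1\le k\le n$, and every $\delta\in(0,1/2]$, the algorithm runs in $O(m+n\log^{O(1)}(n/\delta))$ worst-case time. With probability at least $1-\delta$, it returns a set $S$ with $|S|\le k$ and*
$$\sigma(S)\ge\Big(1-\frac1e+\frac1{(\log_2n)^{a_0}}\Big)\mathrm{OPT}.$$

*Proof.* Preprocessing takes $O(n+m)$ time, and the time limits bound the rest.

Consider a run with $\tau\le\mathrm{OPT}\le2\tau$, first without the time limit. By Lemma 2.3, the average of $\langle g,y-x\rangle$ over its rounds is at most
$$O\big(Bk\sqrt{L/T}+B/n\big)=o(w^4\Lambda).$$
By Azuma's inequality, with probability at least $0.9$ the average of their conditional expectations is at most $w^4\Lambda$. In that case some round satisfies the hypothesis of Lemma 6.1.

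Whether a round satisfies the hypothesis depends only on $Z$ and $x$, so it is determined before the samples of that round are drawn. Lemma 6.1 thus applies to the first such round. Since spreads are at most $\mathrm{OPT}$, that round records a candidate of spread at least $(1-1/e+w^4/4)\,\mathrm{OPT}$ with probability at least $w^4/4$.

By Markov's inequality, the run is aborted with probability at most $w^4/10$. It therefore finishes with such a candidate with probability at least $w^4/10$. Some run does so with probability at least $1-\delta/2$.

By Chernoff and union bounds, with probability at least $1-\delta/2$, every scored candidate of every run satisfies $|\hat\sigma(S)-\sigma(S)|\le\eta(\sigma(S)+\tau)$. Then no score exceeds the true spread. The good candidate scores at least its spread minus $4\eta\,\mathrm{OPT}$. The returned set thus has ratio at least $1-1/e+w^4/8$, and $w$ is a fixed negative power of $L$. □

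**Comparison with OPIM-C and its successors.** Under the LT model, the guarantees are as follows.

| Algorithm | Ratio | Time |
|---|---|---|
| OPIM-C [17] | $1-1/e-\varepsilon$ | $O((k\ln n+\ln(1/\delta))(n+m)\varepsilon^{-2})$, expected |
| Zhang [22] | $1-1/e-\varepsilon$ | $O((n+m)\varepsilon^{-3}\log(n/\delta))$, expected |
| Theorem 6.2 | $1-1/e+1/\operatorname{polylog}n$ | $O(m+n\operatorname{polylog}(n/\delta))$, worst case |

Our ratio is higher for every $\varepsilon$. For $\delta\ge n^{-O(1)}$, our time bound is also lower once $1/\varepsilon$ exceeds a fixed power of $\log n$. For constant $\varepsilon$, Zhang's bound can be lower by logarithmic factors. The two earlier algorithms also apply to other triggering models, which ours does not.

## 7 RELATED WORK

Kempe et al. [9] obtained the first approximation guarantee by applying the greedy analysis of Nemhauser et al. [11]. Borgs et al. [5] introduced reverse influence sampling, which TIM [19], IMM [18], and OPIM-C [17] refined. Guo et al. [7] stop reverse searches at preselected seeds. Seddighin [15] and Zhang [22] obtained running times independent of $k$. The random part of our stop set and its cost analysis are Zhang's. Scoring candidates on independent RR sets follows [17].

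The IC model contains maximum coverage, so a constant improvement over $1-1/e$ is NP-hard there [6, 9]. Khanna and Lucier [10] obtained such an improvement for undirected IC networks. For the LT model, Schoenebeck and Tao [13] proved APX-hardness. Schoenebeck, Tao, and Yu [14] analyzed greedy on undirected LT networks, where its advantage over $1-1/e$ still vanishes as $k$ grows. We know of no published guarantee for general LT networks that exceeds $1-1/e$ by an inverse polylogarithm for all $k$.

Several ingredients come from elsewhere. Relaxing coverage to a concave function and then rounding goes back to Ageev and Sviridenko [1], and was applied to stochastic coverage by Karimi et al. [8]. Alternating between a rounding attempt and multiplicative-weights feedback is the pattern of Arora and Kale [3]. Solving local consistency constraints on the parts of an expander decomposition resembles Trevisan's approach to unique games [20]. The entropy argument in Lemma 4.2 is of the kind used in correlation rounding [4].

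## 8 CONCLUSION

Under the LT model, influence maximization admits a near-linear-time algorithm with ratio $1-1/e+1/\operatorname{polylog}n$ on all directed networks and for all seed budgets. The algorithm uses the Markov structure of RR sets to correlate the rounding of a fractional solution. We have not optimized the exponents or evaluated the algorithm experimentally. We leave open whether the gain can be made a constant, and whether the dependence on $\varepsilon$ can be removed under the IC model.

## REFERENCES

[1] A. Ageev and M. Sviridenko. 2004. Pipage Rounding: A New Method of Constructing Algorithms with Proven Performance Guarantee. *J. Combinatorial Optimization* 8.

[2] S. Arora, E. Hazan, and S. Kale. 2012. The Multiplicative Weights Update Method: A Meta-Algorithm and Applications. *Theory of Computing* 8.

[3] S. Arora and S. Kale. 2007. A Combinatorial, Primal-Dual Approach to Semidefinite Programs. In *Proc. STOC*.

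[4] B. Barak, P. Raghavendra, and D. Steurer. 2011. Rounding Semidefinite Programming Hierarchies via Global Correlation. In *Proc. FOCS*.

[5] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier. 2014. Maximizing Social Influence in Nearly Optimal Time. In *Proc. SODA*.

[6] U. Feige. 1998. A Threshold of ln n for Approximating Set Cover. *J. ACM* 45.

[7] Q. Guo, S. Wang, Z. Wei, and M. Chen. 2020. Influence Maximization Revisited: Efficient Reverse Reachable Set Generation with Bound Tightened. In *Proc. SIGMOD*.

[8] M. R. Karimi, M. Lucic, H. Hassani, and A. Krause. 2017. Stochastic Submodular Maximization: The Case of Coverage Functions. arXiv:1711.01566.

[9] D. Kempe, J. Kleinberg, and É. Tardos. 2003. Maximizing the Spread of Influence Through a Social Network. In *Proc. KDD*.

[10] S. Khanna and B. Lucier. 2014. Influence Maximization in Undirected Networks. In *Proc. SODA*.

[11] G. Nemhauser, L. Wolsey, and M. Fisher. 1978. An Analysis of Approximations for Maximizing Submodular Set Functions I. *Mathematical Programming* 14.

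[12] T. Saranurak and D. Wang. 2019. Expander Decomposition and Pruning: Faster, Stronger, and Simpler. In *Proc. SODA*.

[13] G. Schoenebeck and B. Tao. 2019. Influence Maximization on Undirected Graphs: Towards Closing the (1 − 1/e) Gap. In *Proc. EC*.

[14] G. Schoenebeck, B. Tao, and F.-Y. Yu. 2020. Limitations of Greed: Influence Maximization in Undirected Networks Re-visited. In *Proc. AAMAS*.

[15] S. Seddighin. 2026. Maximizing Social Influence in Almost Linear Time. arXiv:2609.36236.

[16] A. Srinivasan. 2001. Distributions on Level-Sets with Applications to Approximation Algorithms. In *Proc. FOCS*.

[17] J. Tang, X. Tang, X. Xiao, and J. Yuan. 2018. Online Processing Algorithms for Influence Maximization. In *Proc. SIGMOD*.

[18] Y. Tang, Y. Shi, and X. Xiao. 2015. Influence Maximization in Near-Linear Time: A Martingale Approach. In *Proc. SIGMOD*.

[19] Y. Tang, X. Xiao, and Y. Shi. 2014. Influence Maximization: Near-Optimal Time Complexity Meets Practical Efficiency. In *Proc. SIGMOD*.

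[20] L. Trevisan. 2008. Approximation Algorithms for Unique Games. *Theory of Computing* 4.

[21] A. Walker. 1977. An Efficient Method for Generating Discrete Random Variables with General Distributions. *ACM Trans. Math. Software* 3.

[22] Z. Zhang. 2026. Budget-Independent Influence Maximization in Nearly Linear Time. arXiv:2609.23604.
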